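\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf A Short Stability Analysis of Four User Association Policies in a Two-Rate Model of Millimeter Wave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user entering a millimeter wave (mmWave) network must pick a base station (BS), and the rule it follows determines how much traffic the network can carry. Gupta, Singh and Kasbekar studied four such rules: Signal to Noise Ratio (SNR) based, Load based, Throughput based and Mixed. Their model has Poisson arrivals, exponential file sizes and two data rates, a high one to the BS of the user's own cell and a low one to every other BS. They proved eight theorems that determine or bound the capacity region and the stability regions of the rules. In this paper, we derive all eight from one drift identity and Foster's criterion. In the same model, and for any numbers of BSs and radio frequency chains, the argument also gives the capacity region for every distribution of users over the cells. It further shows that the Throughput based policy is stable up to at least a fraction of capacity equal to the ratio of the low rate to the high rate, and up to full capacity when all users arrive in one cell.
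\end{abstract}

\begin{IEEEkeywords}
mmWave Networks, User Association, Workload, Foster's Criterion, Stability.
\end{IEEEkeywords}

\section{Introduction}
Links in a millimeter wave (mmWave) network are easily blocked, so a user is served much faster over a Line of Sight (LoS) link than over a Non-LoS (NLoS) link. User association therefore involves a trade-off. Sending every user to its LoS base station (BS) may overload that BS, whereas sending it elsewhere consumes more transmission time. A basic measure of how well a policy handles this trade-off is the set of arrival rates at which it keeps the network stable.

Gupta, Singh and Kasbekar~\cite{gsk19} examined this set for the Signal to Noise Ratio (SNR) based, Load based, Throughput based and Mixed policies. They used a Continuous Time Markov Chain (CTMC) model with Poisson arrivals and exponential file sizes, in which a user has rate $c>1$ to the BS of its own cell and rate $1$ to the others. Their main result is the resulting stability analysis, which is spread over Theorems 3--10 of~\cite{gsk19}. Its proofs use several Lyapunov functions, whose drifts are computed region by region in the state space.

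In this paper, we prove all eight theorems by one short argument. We attach a price to the work done at each BS and ask how much an arriving user pays. If, at some fixed prices, payments always come in at least as fast as the BSs can work them off, the network is unstable. If, at prices proportional to the current workloads, they come in more slowly by a fixed factor, up to a bounded error, it is stable. Each policy then calls only for a bound on one user's payment, which can be read off from its definition. One statement, on the Mixed policy with all users in one cell, uses a linear Lyapunov function and two cases instead.

The argument works for any numbers of BSs and radio frequency (RF) chains in this model, and it improves some of the bounds. For example, take two equally loaded cells with one RF chain each, $c=2$ and mean file size $1/\mu$. We show that the Throughput based policy is stable at arrival rates below $2\mu$, where~\cite{gsk19} has $4\mu/3$.

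Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets out the model and the policies. Section~\ref{sec:two} states the results of~\cite{gsk19} for two BSs. Section~\ref{sec:gen} presents the price argument and the general theorems that it yields. Section~\ref{sec:conc} concludes, and the proofs are in the Appendix.

\section{Related Work}
\label{sec:lit}
The closest work is~\cite{gsk19}, which builds on the analysis of association policies for 802.11 networks by Kasbekar, Kuri and Nuggehalli~\cite{kkn}. Such networks were also analyzed, through fluid limits, in~\cite{bir}. We keep two ideas from~\cite{gsk19}. The first is to prove instability with a weighted sum of workloads. The second concerns the Mixed policy with all users in one cell: the NLoS queue is bounded, and it should be counted with a weight $\gamma<1$. In~\cite{gsk19} the resulting weighted count is squared, which we find to be unnecessary.

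The tools behind our price argument are standard in queueing theory. Bounding a quadratic drift by comparison with a state-independent allocation goes back at least to Tassiulas and Ephremides~\cite{te}. Routing each arrival to the server that is cheapest at workload-dependent prices is Stolyar's MinDrift rule~\cite{stolyar}. A recent analysis of a workload-based routing rule~\cite{prefill} likewise uses squared workloads and randomized routing for stability, and a weighted workload for instability. The policies of~\cite{gsk19} do not observe workloads. Our contribution is to notice that they nevertheless obey the inequalities that this method needs, up to constant factors and bounded errors, and that the constants are good enough.

The stability of shortest-queue routing was studied by Foss and Chernova~\cite{fc} and by Bramson~\cite{bramson}, who also compares with random routing. The stability theorems of~\cite{bramson} need service times that do not depend on the class of the job or do not depend on the server, whereas here they depend on both. When all users arrive in one cell and each BS has one RF chain, the Throughput based policy is shortest expected delay routing. Its stability region for two servers is known; see~\cite{sed} for a Lyapunov proof and earlier references. Our proofs do not invoke any of these results.

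\section{System Model and User Association Policies}
\label{sec:model}
We use the model of~\cite[Sections IV and V]{gsk19}. As there, the NLoS rate $c_1$ is normalized to $1$, and we write $c$ for the LoS rate $c_2$.

\subsection{Network and Channel Model}
There are $B\ge2$ cells, each with one BS. BS $i$ has $m_i\ge1$ RF chains, and $M=\sum_i m_i$. Users arrive in a Poisson process of rate $\lambda>0$. Independently of everything else, each one appears in cell $k$ with probability $p_k$ and brings a file whose size is exponential with parameter $\mu$. A user in cell $k$ has data rate
\[
r_{ik}=\begin{cases}c,& i=k,\\ 1,& i\ne k,\end{cases}
\]
to BS $i$, where $c>1$. It joins one BS on arrival and stays there until its file has been sent.

Let $X_{i1}$ and $X_{i2}$ be the numbers of NLoS and LoS users at BS $i$, and let $X_i=X_{i1}+X_{i2}$. Each of these users is served at its data rate multiplied by $\min(m_i,X_i)/X_i$. The state is $s=(X_{i1},X_{i2})_{1\le i\le B}$.

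\subsection{User Association Policies}
A policy specifies, for each state $s$ and cell $k$, the probability distribution of the BS $a$ that a new user joins. The throughput that this user would get on joining BS $i$ is
\begin{equation}
\label{eq:thr}
\mathcal T_{ik}=r_{ik}\min\Big(1,\frac{m_i}{X_i+1}\Big).
\end{equation}
The four policies are as follows, with ties broken uniformly at random.

\textbf{SNR Based:} $a=k$.

\textbf{Load Based:} $a$ minimizes $X_i$.

\textbf{Throughput Based:} $a$ maximizes $\mathcal T_{ik}$.

\textbf{Mixed:} $a$ maximizes $g(i)=\mathcal T_{ik}+\theta r_{ik}$, where $\theta>0$ is a parameter.

\section{Stability Analysis of User Association Policies: Two Base Stations}
\label{sec:two}
Section~\ref{ssec:ctmc} defines stability, for any $B$, and Section~\ref{ssec:two} lists the two BS results to be proved.

\subsection{CTMC Model and Background}
\label{ssec:ctmc}
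Under a fixed policy, $s$ is a CTMC on the set $S$ of states reachable from the empty state. It is irreducible, because departures lead from any state back to the empty one. The total transition rate out of a state is at most $\nu=\lambda+\mu cM$. The system is \emph{stable} if the CTMC is positive recurrent, and \emph{unstable} otherwise. It \emph{can be stabilized} if it is stable under some policy.

With $q(s,s')$ denoting the transition rates, the \emph{drift} of a function $V$ is the finite sum
\[
\Delta V(s)=\sum_{s'\ne s}q(s,s')\big(V(s')-V(s)\big).
\]
We use two textbook facts~\cite{asmussen}. First, a stable system has a stationary distribution $\pi$, which is positive on $S$ and satisfies $\sum_s\pi(s)\Delta V(s)=0$ for every bounded $V$. The second is Foster's criterion, applied to the chain uniformized at rate $\nu$.

\begin{theorem}[Foster]
\label{thm:foster}
If there are $V:S\to[0,\infty)$ and $\epsilon>0$ such that $\Delta V\le-\epsilon$ outside a finite set, then the system is stable.
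\end{theorem}

\subsection{Stability Analysis}
\label{ssec:two}
Parts (a)--(e) below are Theorems 3--7 of~\cite{gsk19}, respectively. Throughout, $m_i/0=\infty$.

\begin{theorem}
\label{thm:two}
Let $B=2$.

(a) If $m_1=m_2=1$, the system can be stabilized iff
\[
\lambda<\frac{\mu c(1+c)}{c\max(p_1,p_2)+\min(p_1,p_2)}.
\]

(b) The SNR based policy gives a stable system iff $\lambda<\mu c\min(m_1/p_1,m_2/p_2)$.

(c) Let $c=2$. The Load based policy gives an unstable system if $\lambda\ge2\mu(m_1+m_2)/(1+\min(p_1,p_2))$, and a stable one if $m_1=m_2=1$ and $\lambda<\mu$.

(d) Let $c=2$. The Throughput based policy gives a stable system in each of these cases:
\begin{itemize}
\item $(p_1,m_1,m_2)=(1,1,1)$ and $\lambda<3\mu$;
\item $(p_1,m_1,m_2)=(1,1,2)$ and $\lambda<4\mu$;
\item $(p_1,m_1,m_2)=(\frac12,1,1)$ and $\lambda<4\mu/3$.
\end{itemize}

(e) Let $\theta=0.2$. The Mixed policy gives a stable system in each of these cases:
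\begin{itemize}
\item $(p_1,m_1,m_2)=(\frac12,1,1)$ and $\lambda<2\mu c$;
\item $(p_1,m_1,m_2)=(1,1,1)$, $c=2$ and $\lambda<(1+\sqrt3)\mu$;
\item $(p_1,m_1,m_2)=(1,2,1)$, $c=2$ and $\lambda<(3+\sqrt3)\mu$.
\end{itemize}
\end{theorem}

We obtain every part by substituting parameter values into the theorems of the next section.

\section{Stability Analysis of User Association Policies: Arbitrary Number of Base Stations}
\label{sec:gen}
From here on, $B$, $c$, the $m_i$ and the $p_i$ are arbitrary unless stated otherwise.

\subsection{Workloads and Prices}
Define the \emph{workload} of BS $i$ by $W_i=X_{i1}+X_{i2}/c$, so that a user with data rate $r$ counts for $1/r$. Clearly
\begin{equation}
\label{eq:sandwich}
W_i\le X_i\le cW_i.
\end{equation}
For a vector of \emph{prices} $z=(z_1,\dots,z_B)\ge0$, let $\langle m,z\rangle=\sum_i m_iz_i$ and
\[
C(z,s)=\mathbb E\big[z_a/r_{ak}\big].
\]
The expectation is over the cell $k$ of a user who arrives in state $s$ and the BS $a$ that it joins. Thus $C$ is the mean payment of a new user for the workload that it adds.

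A user with data rate $r$ at BS $i$ leaves at rate $\mu r\min(m_i,X_i)/X_i$ and removes workload $1/r$. The factor $r$ cancels in the product. Summing over the users, we get, for every policy, state and price vector,
\begin{equation}
\label{eq:drift}
\sum_i z_i\,\Delta W_i(s)=\lambda C(z,s)-\mu\sum_i z_i\min(m_i,X_i).
\end{equation}
This identity gives the following test, in which $O(1)$ denotes a quantity bounded uniformly over $s\in S$.

\begin{lemma}
\label{lem:price}
Fix a policy.

(a) If a fixed nonzero price vector $z$ satisfies $\lambda C(z,s)\ge\mu\langle m,z\rangle$ for all $s\in S$, then the system is unstable.

(b) Let $z_i=w_iW_i$ for constants $w_i>0$, and let $\Lambda>0$. If
\[
C(z,s)\le\frac{\mu}{\Lambda}\langle m,z\rangle+O(1),
\]
then the system is stable for all $\lambda<\Lambda$.
\end{lemma}

\subsection{Stability Analysis}
We begin with the capacity region. Write $x^+=\max(x,0)$, and let $\lambda^*$ be the solution $\lambda$ of
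\begin{equation}
\label{eq:balance}
\sum_i(\lambda p_i-c\mu m_i)^+=\sum_i(\mu m_i-\lambda p_i/c)^+.
\end{equation}
There is exactly one, since the left side minus the right side is continuous and increases strictly from $-\mu M$ to $\infty$ on $[0,\infty)$. Intuitively, the left side is the traffic that overloaded cells must shed, and the right side is the NLoS traffic that the other BSs can absorb.

\begin{theorem}
\label{thm:cap}
The system can be stabilized iff $\lambda<\lambda^*$.
\end{theorem}

Suppose that all $m_i=1$ and that arrivals are spread evenly over $K$ of the cells. Both sides of~\eqref{eq:balance} equal $(B-K)\mu$ at $\lambda=(B-K+Kc)\mu$, so this value is $\lambda^*$. This is Theorem 8 of~\cite{gsk19}.

Next, let $\lambda_{\rm S}=\mu c\min_i(m_i/p_i)$. The result for the SNR based policy is Theorem 9 of~\cite{gsk19}.

\begin{theorem}
\label{thm:snr}
The SNR based policy gives a stable system iff $\lambda<\lambda_{\rm S}$.
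\end{theorem}

For the Load based policy we have a bound on each side.

\begin{theorem}
\label{thm:load}
The Load based policy gives (a) an unstable system if
\[
\lambda\ge\frac{\mu cM}{c-(c-1)\max_ip_i},
\]
and (b) a stable system if $\lambda<\mu M/c$.
\end{theorem}

For $c=2$, part (a) is Theorem 10(a) of~\cite{gsk19}. If also all $m_i=1$, part (b) gives stability for $\lambda<\mu B/2$, which includes the range $\lambda<\mu$ of Theorem 10(b) there.

The last two policies were analyzed in~\cite{gsk19} only in the cases listed in Theorem~\ref{thm:two}.

\begin{theorem}
\label{thm:thr}
(a) The Throughput based policy gives a stable system if $\lambda<\lambda^*/c$. (b) If $p_1=1$, it gives a stable system iff $\lambda<\lambda^*=\mu(cm_1+m_2+\dots+m_B)$.
\end{theorem}

Intuitively, this policy picks the cheapest BS, but it estimates the workload $W_i$ by the head count $X_i$. By~\eqref{eq:sandwich}, it loses at most a factor $c$ in doing so. It loses nothing when $p_1=1$, since all users at a given BS then have the same data rate.

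\begin{theorem}
\label{thm:mixed}
(a) For every $\theta>0$, the Mixed policy gives a stable system if $\lambda<\lambda_{\rm S}$. (b) If $p_1=1$ and $0<\theta<1/(c-1)$, it gives a stable system if
\[
\lambda<\frac{\mu}{2}\Big(\sigma+\sqrt{\sigma^2+4\sigma}\Big),\qquad\text{where }\sigma=cm_1.
\]
\end{theorem}

Intuitively, the term $\theta r_{ik}$ keeps users from taking an NLoS link to a crowded BS. The Mixed policy therefore pays at most a bounded amount more than the SNR based policy.

\begin{remark}
The case distinctions in~\cite{gsk19} have three sources: which types of users are present, whether all RF chains are busy, and which BS is chosen. The cancellation in~\eqref{eq:drift} removes the first. Lemma~\ref{lem:price} removes the second, since in part (b) a BS with an idle RF chain has a bounded price. The third disappears, except in Theorem~\ref{thm:mixed}(b), because we bound the payment without locating the decision boundaries. The Appendix also covers Theorems 3, 6(a) and 7(a) of~\cite{gsk19}, for whose proofs that paper refers to similar arguments in~\cite{kkn}.
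\end{remark}

\section{Conclusions}
\label{sec:conc}
We have proved all the stability and capacity theorems of~\cite{gsk19} from the workload identity~\eqref{eq:drift} and two textbook facts about Markov chains. Within the same two-rate model, the proof extends them to arbitrary numbers of BSs and RF chains. Theorems~\ref{thm:cap}, \ref{thm:snr} and~\ref{thm:thr}(b) give exact thresholds. The other general results are bounds, which we do not claim to be tight. We have not addressed the simulation findings of~\cite{gsk19} on mobility, fading, delay and fairness.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
We specialize Theorems~\ref{thm:cap}--\ref{thm:mixed}, which are proved below.

(a) Assume $p_1\ge p_2$. At $\lambda=\mu c(1+c)/(cp_1+p_2)$ we have $\lambda p_1\ge c\mu\ge\lambda p_2$ and $\lambda p_1-c\mu=\mu-\lambda p_2/c$. So this value solves~\eqref{eq:balance}, and Theorem~\ref{thm:cap} applies.

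(b) This is Theorem~\ref{thm:snr} with $B=2$.

(c) Use Theorem~\ref{thm:load} and $2-\max(p_1,p_2)=1+\min(p_1,p_2)$.

(d) Theorem~\ref{thm:thr}(b) gives $3\mu$ and $4\mu$. In the third case $\lambda^*=4\mu$ by (a), so Theorem~\ref{thm:thr}(a) gives $2\mu>4\mu/3$.

(e) In the first case $\lambda_{\rm S}=2\mu c$, and Theorem~\ref{thm:mixed}(a) applies. In the others, Theorem~\ref{thm:mixed}(b) with $\sigma=2$ and $\sigma=4$ gives $(1+\sqrt3)\mu$ and $(2+2\sqrt2)\mu$, and $2+2\sqrt2>4.8>3+\sqrt3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:price}]

\textbf{Proof of part (a):} Let $V=\sum_iz_iW_i$. By~\eqref{eq:drift}, $\Delta V\ge0$ everywhere and $\Delta V>0$ in the empty state. Suppose that the system is stable, with stationary distribution $\pi$. The drifts of the bounded functions $\min(V,n)$ have $\pi$-mean zero, are at most $\nu\max_iz_i$ in absolute value, and tend pointwise to $\Delta V$ as $n\to\infty$. By dominated convergence, $\Delta V$ has $\pi$-mean zero. This is impossible, since $\pi$ is positive at the empty state.

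\textbf{Proof of part (b):} Let $V=\frac12\sum_iw_iW_i^2$. A transition changes one $W_i$ by some $\delta\in[-1,1]$, and so changes $V$ by $z_i\delta+w_i\delta^2/2$. As the total rate is at most $\nu$, we get $\Delta V=\sum_iz_i\Delta W_i+O(1)$. If $X_i<m_i$, then $z_i\le w_im_i$, so $z_i\min(m_i,X_i)=z_im_i+O(1)$ on $S$. Now~\eqref{eq:drift} and the hypothesis give
\[
\Delta V\le-\mu(1-\lambda/\Lambda)\langle m,z\rangle+O(1).
\]
Since $z_i\ge w_iX_i/c$, the right side is at most $-1$ outside a finite set, and Theorem~\ref{thm:foster} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
Let $e_i=(\lambda^*p_i-c\mu m_i)^+$ and $f_i=(\mu m_i-\lambda^*p_i/c)^+$. By~\eqref{eq:balance}, the $e_i$ and the $f_i$ have the same sum $F$. For each $i$, one of the following holds:
\begin{equation}
\label{eq:ef}
\begin{aligned}
&e_i>0,\quad f_i=0,\quad \lambda^*p_i=c\mu m_i+e_i;\\
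&e_i=0,\quad \lambda^*p_i/c=\mu m_i-f_i.
\end{aligned}
\end{equation}

For the ``only if'' part, set $z_i=c$ if $e_i>0$ and $z_i=1$ otherwise. A user in cell $k$ pays $z_k/c$ at its own BS, and at least $1\ge z_k/c$ at any other. Hence, for every policy and every $\lambda\ge\lambda^*$, \eqref{eq:ef} gives
\[
\lambda C(z,s)\ge\sum_k\frac{\lambda^*p_kz_k}{c}=\mu\langle m,z\rangle+F-F.
\]
By Lemma~\ref{lem:price}(a), the system is unstable.

For the ``if'' part, consider the following \emph{static policy}, which ignores the state. A user in a cell $k$ with $e_k>0$ is sent to each BS $i$ having $f_i>0$ with probability $\frac{e_k}{\lambda^*p_k}\cdot\frac{f_i}{F}$. All users not diverted in this way join their own BS. At arrival rate $\lambda^*$, BS $i$ receives LoS users at rate $\lambda^*p_i-e_i$ and NLoS users at rate $f_i$. By~\eqref{eq:ef}, it therefore receives workload at rate exactly $\mu m_i$. So the mean payment under this policy is
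\begin{equation}
\label{eq:static}
C^*(z)=\frac{\mu}{\lambda^*}\langle m,z\rangle\qquad\text{for every }z.
\end{equation}
Lemma~\ref{lem:price}(b) with $z_i=W_i$ gives stability for $\lambda<\lambda^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:snr}]
The mean payment is
\begin{equation}
\label{eq:snr}
\sum_k\frac{p_kz_k}{c}\le\frac{\mu}{\lambda_{\rm S}}\langle m,z\rangle,
\end{equation}
so Lemma~\ref{lem:price}(b) with $z_i=W_i$ gives stability for $\lambda<\lambda_{\rm S}$. Equality holds in~\eqref{eq:snr} when $z$ is the unit vector of a BS that minimizes $m_i/p_i$. Lemma~\ref{lem:price}(a) then gives instability for $\lambda\ge\lambda_{\rm S}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:load}]

\textbf{Proof of part (a):} In a given state, $a$ is independent of $k$, so $\Pr(a=k)\le\max_ip_i$. With all prices equal to $1$,
\[
C(z,s)=1-\frac{c-1}{c}\Pr(a=k)\ge\frac{c-(c-1)\max_ip_i}{c}.
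\]
Since $\langle m,z\rangle=M$, Lemma~\ref{lem:price}(a) applies.

\textbf{Proof of part (b):} Take $z_i=W_i$. A minimum is at most a weighted average, so by~\eqref{eq:sandwich},
\[
\frac{z_a}{r_{ak}}\le X_a\le\frac1M\sum_im_iX_i\le\frac cM\langle m,z\rangle.
\]
Lemma~\ref{lem:price}(b) applies with $\Lambda=\mu M/c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:thr}]
For part (a), take $z_i=W_i/m_i$ and $\kappa=c$. For part (b), take $z_i=X_i/m_i$ and $\kappa=1$. The latter prices also have the form $w_iW_i$, because $p_1=1$ forces $X_1=cW_1$ and $X_i=W_i$ for $i\ge2$. In both parts, $z_i\le X_i/m_i\le\kappa z_i$.

By~\eqref{eq:thr}, $r_{ik}/\mathcal T_{ik}=\max(1,(X_i+1)/m_i)$ lies between $X_i/m_i$ and $X_i/m_i+1$. Since $a$ maximizes the throughput, every BS $i$ satisfies
\[
\frac{z_a}{r_{ak}}\le\frac1{\mathcal T_{ak}}\le\frac1{\mathcal T_{ik}}\le\kappa\,\frac{z_i}{r_{ik}}+1.
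\]
Let $i$ be the BS that the static policy would choose for the same user, and take expectations. By~\eqref{eq:static},
\[
C(z,s)\le\frac{\kappa\mu}{\lambda^*}\langle m,z\rangle+1.
\]
Lemma~\ref{lem:price}(b) gives stability for $\lambda<\lambda^*/\kappa$. In part (b), the stated value of $\lambda^*$ solves~\eqref{eq:balance}, and necessity follows from Theorem~\ref{thm:cap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mixed}]
If a user in cell $k$ joins a BS $a\ne k$, then $\frac{m_a}{X_a+1}+\theta\ge g(a)\ge g(k)>\theta c$. Hence
\begin{equation}
\label{eq:cap}
X_a+1<\frac{m_a}{\theta(c-1)}.
\end{equation}

\textbf{Proof of part (a):} Take $z_i=W_i$. By~\eqref{eq:cap}, the payment for an NLoS link is bounded, so $z_a/r_{ak}\le z_k/c+O(1)$ always holds. By~\eqref{eq:snr}, Lemma~\ref{lem:price}(b) applies with $\Lambda=\lambda_{\rm S}$.

\textbf{Proof of part (b):} Let $\gamma\in(0,1)$ solve $\gamma(\sigma+\gamma)=\sigma$. The hypothesis says that $\epsilon=\mu(\sigma+\gamma)-\lambda$ is positive. Put $Y=X_2+\dots+X_B$ and $V=X_1+\gamma Y$.

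All users counted by $Y$ are NLoS users, so $Y$ is bounded on $S$ by~\eqref{eq:cap}. Hence, outside a finite set of states, $X_1$ is so large that $X_1\ge m_1$ and $g(1)=\frac{\sigma}{X_1+1}+\theta c<1+\theta$. Here we used $\theta(c-1)<1$. In such a state, users leave BS 1 at rate $\mu\sigma$.

\textbf{Case 1:} $Y=0$. Then $g(2)=1+\theta>g(1)$, so a new user does not join BS 1. Thus $\Delta V=\gamma\lambda-\mu\sigma=-\gamma\epsilon$.

\textbf{Case 2:} $Y>0$. An arrival adds at most $1$ to $V$, and users leave BSs $2,\dots,B$ at total rate at least $\mu$. Thus $\Delta V\le\lambda-\mu\sigma-\gamma\mu=-\epsilon$.

By Theorem~\ref{thm:foster}, the system is stable.
\end{IEEEproof}

\end{document}
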